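# Fading as a Step Size: A Sharp Convergence Threshold for Analog Federated ADMM without Channel Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog federated ADMM (A-FADMM) avoids channel inversion by letting each worker's channel gain act as its penalty parameter. Its convergence has been proved only for static channels. We determine when its recursion converges under flat fading that is redrawn in every round, once its rule of freezing the local models at channel changes is removed. In a large network, the answer depends on the fading law only through the *amount of fading* $\sigma^2=\mathrm{Var}|h|^2/(\mathbb E|h|^2)^2$. If $\sigma^2<2$, which includes Rayleigh and Rician fading, the iterates converge almost surely on every convex problem with a saddle point, for every penalty and with the rate orders of a static channel. If $\sigma^2>2$, they can diverge. With extrapolation $\alpha>1/2$ and server step $\tau$, the convergence region is, up to its boundary, $\sigma^2<2\alpha$ and $\tau<4/(1+2\alpha)$. Flatness is essential: arbitrarily weak frequency-selective fading can cause divergence.

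## I. Introduction

Over-the-air aggregation lets $N$ workers train a model with the bandwidth of one, but the parameter server (PS) receives every update multiplied by a fading coefficient. The usual remedy is to invert the channel and to silence workers in deep fades [2]–[4]. Gradient methods can instead treat fading as multiplicative noise [5]. Elgabli, Park, Ben Issaid and Bennis [1] proposed a third route. Their A-FADMM moves the channel into the consensus constraint, so that worker $n$ runs the alternating direction method of multipliers (ADMM) with penalty $\rho|h_n|^2$.

Whether this works on a fading channel was left unresolved. Theorem 1 of [1] shows that an iteration does not increase the distance to a solution, but in a norm that changes with the channel. Convergence is deduced there only for static channels.

The general theory does not fill the gap. ADMM with varying penalties is known to converge when the changes are summable [6]–[8]. Xiao and Razaviyayn [9] allow sublinear total variation, assuming bounded iterates. Randomized splitting methods [10]–[12] sample blocks or randomize the output of a proximal map, but the proximal parameter is fixed, or settles down as in [13]. Under fading, the penalties have linearly growing total variation and come arbitrarily close to zero and infinity.

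On a static channel, the recursion is an instance of the Chambolle–Pock method [14]. Its exact step-size region for $\alpha>1/2$ is due to Banert, Upadhyaya and Giselsson [15]. Our contributions are as follows.

- We extend that region to penalties that are i.i.d. in time, with any law of finite variance. In a large network, fading adds the single condition $\sigma^2<2\alpha$. No smoothness, bounded iterates or vanishing steps are assumed, and unequal path losses cause no bias.
- We prove that the region cannot be enlarged. For a PS without channel knowledge under Rayleigh fading, we locate the threshold at every network size to within one worker.
- We prove that the method can diverge under every nondegenerate law when subcarriers fade independently.

Section II describes the recursion. Sections III and IV give the convergence and divergence results. Section V evaluates the threshold for standard channels, and Section VI concludes.

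## II. Analog Federated ADMM under Fast Fading

### A. Problem Formulation

The workers minimize $\sum_{n=1}^Nf_n(\Theta)$ over $\mathbb R^d$, where each $f_n$ is closed, proper and convex. As in [1], we assume that a saddle point $(\Theta^\star,\nu^\star)$ exists:
$$-\nu_n^\star\in\partial f_n(\Theta^\star),\qquad \sum_n\nu_n^\star=0.\tag{1}$$

### B. Primal, Dual, and Global Model Updates

Let $a_n^k=\rho|h_n^k|^2$. We study the recursion
$$\begin{aligned}
\widetilde\Theta^k&=\Theta^k+\alpha(\Theta^k-\Theta^{k-1}),\\
\theta_n^{k+1}&=\arg\min_\theta\Big\{f_n(\theta)+\langle\nu_n^k,\theta\rangle+\tfrac12a_n^{k+1}\|\theta-\widetilde\Theta^k\|^2\Big\},\\
\nu_n^{k+1}&=\nu_n^k+a_n^{k+1}(\theta_n^{k+1}-\widetilde\Theta^k),\\
\Theta^{k+1}&=\Theta^k+\frac{\tau}{S^{k+1}}\sum_n\nu_n^{k+1}.
\end{aligned}\tag{2}$$
A worker with zero gain stays idle. In *measured mode*, $S^k=\sum_na_n^k$, as in [1]. In *blind mode*, $S^k$ is the constant $\mathbb E\sum_na_n^k$.

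A-FADMM corresponds to measured mode with $\alpha=\tau=1$. Indeed, let $\mu_n^k$ be the multiplier of [1] and put $\nu_n^k=\mu_n^k+a_n^k(\Theta^k-\Theta^{k-1})$. While the channel is unchanged, the updates of [1] become exactly (2). At a channel change, Algorithm 1 of [1] freezes $\theta_n$, and with it the subgradient $-\nu_n$. Under fast fading its local models would therefore never move. Recursion (2) omits the freeze.

### C. Time-varying Channel

Fading is flat and is redrawn in every round:
$$a_n^k=\rho_nw_n^k,\qquad \mathbb Ew_n^k=1,\qquad \mathrm{Var}\,w_n^k\le\sigma^2.\tag{3}$$
The $w_n^k\ge0$ are independent, and their law may depend on $n$ but not on $k$. The means $\rho_n>0$ include path loss. Put
$$R=\sum_n\rho_n,\qquad \pi_n=\rho_n/R,\qquad \pi_*=\max_n\pi_n.$$
Equal path losses give $\pi_*=1/N$.

Measured mode divides by the total gain, so in that mode we also assume $\mathbb E(w_n^k)^{-c_0}\le C_0$ for some $c_0>0$. All laws in Section V satisfy this.

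### D. Uploading and Downloading Information

The PS broadcasts $\widetilde\Theta^k$. Worker $n$ knows its own channel and transmits $(h_n^{k+1})^*(\theta_n^{k+1}-\widetilde\Theta^k)$. The superposed signal is the increment of $\rho^{-1}\sum_n\nu_n$, which the PS accumulates. As in the analysis of [1], there is no receiver noise.

The initial state is arbitrary, provided that $f_n^*(-\nu_n^0)<\infty$ and the PS knows $\sum_n\nu_n^0$. For losses bounded below, $\nu^0=0$ is allowed.

## III. Convergence Analysis

Fix a saddle point and define
$$z^k=\Theta^k-\Theta^\star,\quad b^k=\widetilde\Theta^k-\Theta^\star,\quad x_n^k=\theta_n^k-\Theta^\star,\quad y_n^k=(\nu_n^k-\nu_n^\star)/\rho_n,$$
$$F_n(x)=\frac{f_n(\Theta^\star+x)-f_n(\Theta^\star)+\langle\nu_n^\star,x\rangle}{\rho_n},\qquad G_n(y)=F_n^*(-y).$$
Both $F_n$ and $G_n$ are nonnegative. An overline denotes the $\pi$-weighted average over workers, and $\mathbb E_k$ is expectation given the first $k$ rounds. We often drop indices and mark round $k+1$ by $+$.

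Let $Y^k=\overline{y^k}$, $p_n^k=y_n^{k+1}-y_n^k$ and $P^k=\overline{p^k}$. The server update reads
$$z^+-z=\eta AY^+,\qquad \eta=\tau\,\mathbb E[R/S^+],\qquad A=\frac{\tau R}{\eta S^+},\qquad \mathbb EA=1.$$
Put $e^k=z^k-z^{k-1}-\eta Y^k$. In blind mode, $\eta=\tau$, $A=1$, and $e^k=0$ for $k\ge1$. In measured mode, we always take $\pi_*$ small enough for Lemma 4 in Appendix A to apply.

For one worker, let $H=G+\langle\cdot,b\rangle$ and consider the proximal path
$$y(t)=\mathrm{prox}_{tH}(y)=y+tu(t),\qquad q(t)=\|u(t)\|^2,\qquad \Gamma(t)=H(y)-H(y(t)).$$
Write $w=w_n^{k+1}$. The local update in (2) says that $y^+=y(w)$ and $u(w)=x^+-b$. We use the standard facts that $q$ is continuous and nonincreasing, that $-u(t)\in\partial H(y(t))$, and De Giorgi's identity [16, Thm. 3.1.4]:
$$\Gamma(t)=\tfrac12\int_0^tq(s)\,ds+\tfrac t2q(t).\tag{4}$$
At $w=0$, we read $\Gamma(w)$ and all terms with a factor $w$ as zero. With $T(s)=\Pr(w>s)$, define
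$$U=\mathbb E_k[wq(w)],\qquad D=\mathbb E_k\Gamma(w),\qquad J=\tfrac12\mathbb E_k\int_0^wT(s)\big(q(s)-q(w)\big)ds.\tag{5}$$
By (4), $0\le J\le D-U$. The error and the residual are
$$\mathcal E^k=\|z^k\|^2+\|z^{k-1}\|^2+\overline{\|y^k\|^2}+\overline{G(y^k)},\qquad \mathcal R^k=\overline{w\big(\|x^+-b\|^2+F(x^+)\big)}+\|Y^k\|^2.$$
The three parts of $\mathcal R^k$ are the consensus error, the Lagrangian gap and the stationarity error.

Our Lyapunov function depends on the channel only through its statistics. Like that of [15], it contains a function value. For a parameter $\beta$, let $\gamma=\alpha(1+\beta/2)-1-\beta$ and
$$W=\overline{\|y\|^2}+\tfrac1\eta\|z\|^2+\beta\big(\overline{G(y)}+\langle Y,z\rangle\big)+\gamma\eta\|Y\|^2.\tag{6}$$

**Lemma 1.** *For every $\beta$,*
$$\begin{aligned}\mathbb E_kW^+-W={}&-2\,\mathbb E_k\overline{wF(x^+)+AG(y^+)}-\mathbb E_k\overline{\|p\|^2+(2A+\beta-2w)\Gamma(w)}\\&+\eta\alpha(1+\tfrac\beta2)\,\mathbb E_k\|P\|^2-\eta(2\alpha-1-\beta)\|Y\|^2+\mathbb E_kr,\end{aligned}\tag{7}$$
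*where $|r|\le C(\|e\|+\|e^+\|)(\|Y\|+\|P\|+\|e\|+\|e^+\|)$.*

The threshold comes from the second term of (7). If $q$ is constant, $A=1$ and $\beta=2\alpha-1$, each worker dissipates $(2\alpha-\mathrm{Var}\,w)D$. The next lemma shows that $J$ accounts for any departure from constant $q$.

**Lemma 2.** *If $g=2\alpha-\sigma^2>0$, there is $\kappa=\kappa(\alpha,\sigma^2)$ such that*
$$\mathbb E_k\big[\|p\|^2+(2\alpha+1-2w)\Gamma(w)\big]+\kappa J\ge\tfrac g2D.\tag{8}$$

It remains to show that $J$ and $\|P\|^2$ are small compared with $D$ over a whole run. For a horizon $K$, write $\Sigma(X)=\sum_{k=0}^{K-1}\mathbb EX^k$ and $\mathsf e=\sum_{k=0}^K\mathbb E\|e^k\|^2$.

**Lemma 3.** *Let $\alpha>1/2$ and $\eta<4/(1+2\alpha)$. Define the positive constants*
$$c_1=\frac{\eta(2\alpha-1)\big(4-(1+2\alpha)\eta\big)}{4(2-\eta)},\qquad c_2=\frac\eta2+\frac{\alpha^2\eta^2}{2-\eta}.$$
*Then*
$$\Sigma(\overline J)+c_1\Sigma(\|P\|^2)\le C\mathcal E^0+\big[(c_1+c_2)\sigma^2\pi_*+2\sqrt{\pi_*}\big]\Sigma(\overline U)+C\sqrt{\mathsf e\,\Sigma(\overline U)}.\tag{9}$$

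The lemmas are proved in Appendices B–D. The main idea behind Lemma 3 is to compare each proximal step with a virtual step on the previous proximal path. The virtual gain is chosen by a Metropolis-type rule, which makes the random weights of consecutive rounds match exactly.

**Theorem 1.** *Suppose that*
$$\alpha>\tfrac12,\qquad \sigma^2<2\alpha,\qquad 0<\tau<\frac4{1+2\alpha}.\tag{10}$$
*There are $\pi_0>0$ and $C$, depending only on $\alpha,\tau,\sigma^2$ (and on $c_0,C_0$ in measured mode), such that the following holds in both modes whenever $\pi_*\le\pi_0$. For every problem satisfying (1), every $\rho>0$ and every initial state, $(\Theta^k,\nu^k)$ converges almost surely to a saddle point, and*
$$\sup_k\mathbb E\mathcal E^k+\sum_{k\ge0}\mathbb E\mathcal R^k\le C\mathcal E^0.\tag{11}$$

The proof is in Appendix E. The average residual over $K$ rounds is thus $O(1/K)$, and the required network size depends on neither the problem nor its dimension. For $\sigma^2\le1$, the region (10) is the static region of [15]. For Rayleigh fading there is an explicit condition at every network size.

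**Theorem 2.** *Under Rayleigh fading, in blind mode with $\alpha=1$, the conclusions of Theorem 1 hold whenever $1/\tau\ge\frac34+3\pi_*$. For equal path losses, this reads $N/\tau\ge\frac34(N+4)$.*

**Corollary 1.** *In Theorem 1 or 2, let each $f_n$ be $\ell$-strongly convex and $L$-smooth. Put $\chi=\max_n\max\{\rho_n/\ell,\,L/\rho_n\}$. Then $\mathbb E\mathcal E^k\le Ce^{-k/(C\chi)}\mathcal E^0$. In particular, $\rho_n=\sqrt{\ell L}$ gives the accelerated round complexity $O(\sqrt{L/\ell}\,\log(1/\epsilon))$.*

The proofs are in Appendices F and G.

## IV. Divergence Analysis

In this section, the workers have equal path losses and a common law of variance exactly $\sigma^2$, and $\alpha>1/2$.

**Definition 1.** The recursion is *unstable* if $\limsup_k(\mathbb E\|\Theta^k\|^2)^{1/k}>1$ for some problem satisfying (1) and some initial state.

**Theorem 3.**

*(a) If $\sigma^2>2\alpha$ or $\tau>4/(1+2\alpha)$, the recursion is unstable for every $N$ in blind mode, and for all large $N$ in measured mode.*

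*(b) Under Rayleigh fading, blind mode with $\alpha=1$ is unstable if $N/\tau<\frac34(N+3)$.*

*(c) If the gains are bounded, $\sigma^2>2\alpha$ and $N$ is large, there are a problem and an initial state for which blind mode diverges exponentially almost surely.*

*Proof.* Each $f_n$ below is zero or the indicator of a hyperplane $c_n^\perp$ with $\|c_n\|=1$. The origin is a saddle point. A worker of the first kind has $y_n=u_n=0$. One of the second kind has
$$u_n=-\langle c_n,b\rangle c_n,\qquad \Gamma_n(w)=w\langle c_n,b\rangle^2.$$
Along the iterates, $F_n=G_n=0$. Unless stated otherwise, we start from $y^0=0$ and $z^{-1}=z^0\ne0$.

Suppose a quadratic form of the state is initially positive, and its conditional drift dominates a positive definite form. Then its mean grows exponentially. Since $\|y_n^+\|\le\|y_n\|+w_n\|b\|$, this implies instability.

*(a)* Let $\sigma^2>2\alpha$. Take $d=1$, let $f_1$ be the indicator of $\{0\}$, and let the other $f_n$ vanish. Choose $2\alpha-1<\beta<\sigma^2-1$. By (7) and Lemma 4, with $\varepsilon=0$ in blind mode,
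$$\mathbb E_kW^+-W\ge(\sigma^2-1-\beta-2\varepsilon)\overline U+\eta(1+\beta-2\alpha)Y^2+\mathbb E_kr.$$
For small $\varepsilon$, Young's inequality bounds this below by $c(\overline U+Y^2)-C(e^2+\mathbb E_k(e^+)^2)$. By Lemma 4 again, $W-(C+1)e^2$ has drift at least $c'(\overline U+Y^2+e^2)$. This form is positive definite because $\overline U=b^2/N$.

For the other case, note that a mean recursion
$$\mathbb EY^+=\mathbb EY-M\,\mathbb Eb,\qquad \mathbb Ez^+=\mathbb Ez+\eta\,\mathbb EY-M'\,\mathbb Eb$$
has an exponentially growing solution $\mathbb Ez^k$ whenever some $|\lambda|>1$ solves
$$\det\Big[\frac{\lambda(\lambda-1)^2}{(1+\alpha)\lambda-\alpha}I+(\lambda-1)M'+\eta M\Big]=0.\tag{12}$$
Following the static example of [15], let $d=1$ and let every $f_n$ be the indicator of $\{0\}$. Then $M=1$ and $M'=\tau$. Clearing the denominator gives a monic cubic with value $(2\tau-\eta)(1+2\alpha)-4$ at $\lambda=-1$. This is positive if $\tau>4/(1+2\alpha)$ and $\eta$ is close to $\tau$, so there is a root below $-1$.

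*(b)* By (a), we may assume $\tau\le4/3$. Let the $c_n\in\mathbb R^N$ be the columns of $((1-\epsilon)\mathbf 1\mathbf 1^\top+\epsilon I)^{1/2}$. The matrix $M=\frac1N\sum_nc_nc_n^\top$ has eigenvalues $\lambda_1=1-\epsilon(N-1)/N$ and $\lambda_2=\dots=\lambda_N=\epsilon/N$.

Work in its eigenbasis and write $P=-Mb+\xi$, where $\mathbb E_k\xi=0$. By symmetry, the sum of $c_{n,i}^2$ over either eigenspace equals the corresponding sum of the $\lambda_i$, for every $n$. Hence, on each eigenspace,
$$\sum_i\mathbb E_k\xi_i^2=\frac1N\Big(\sum_i\lambda_i\Big)\langle b,Mb\rangle.$$
Let $\tau'=\tau(1+\beta/2)$ and $W_i=Y_i^2/\lambda_i+z_i^2/\tau+\beta(Y_iz_i-\frac\tau2Y_i^2)$. Expanding with $b=z+\tau Y$ gives
$$\mathbb E_kW_i^+-W_i=-\lambda_i(1+\beta-\tau'\lambda_i)b_i^2+(\lambda_i^{-1}+\tau')\mathbb E_k\xi_i^2+\tau(\beta-1)Y_i^2.$$
For $\beta$ slightly above $1$, the drift of $\sum_iW_i/(1+\beta-\tau'\lambda_i)$ is therefore a positive definite form in $Y$ plus $(\Xi-1)\langle b,Mb\rangle$, where
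$$\Xi=\frac1N\sum_i\frac{1+\tau'\lambda_i}{1+\beta-\tau'\lambda_i}.$$
At $\beta=1$, as $\epsilon\to0$, $\Xi$ tends to $\frac1N\big(\frac{2+3\tau}{4-3\tau}+\frac{N-1}2\big)$, which is infinite at $\tau=4/3$. The limit exceeds $1$ exactly when $N/\tau<\frac34(N+3)$. Choose $\epsilon$ small, and then $\beta>1$ close to $1$.

*(c)* We use averaging in the manner of Khasminskii. Let $O$ be an orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$. Choose $\lambda_i\in[\frac12,2]$ with mean $1$ and rationally independent square roots. Let $c_1,\dots,c_d$ be the columns of $Q=\mathrm{diag}(\sqrt{\lambda_i})O^\top$, and let $f_n=0$ for $n>d$. With $\epsilon=\sqrt{\tau/N}$, $z=\epsilon x$ and $y_n=v_nc_n$, the recursion becomes
$$v^+=v-\epsilon\,\mathrm{diag}(w)Q^\top(x+\alpha\epsilon Qv),\qquad x^+=x+\epsilon Qv^+.$$
Take $\beta=2\alpha-1$ and normalize $\|v\|^2+\|x\|^2=1$. Then $NW=1+O(\epsilon)$, and its increment is $-2\epsilon\sum_n(w_n-1)v_n(Q^\top x)_n+O(\epsilon^2)$. By (7), the mean increment is at least $(\sigma^2-2\alpha)\epsilon^2\|Q^\top x\|^2-O(\epsilon^3)$. Thus
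$$\mathbb E_k\log\frac{W^+}W\ge\epsilon^2\Psi-O(\epsilon^3),\qquad \Psi=(\sigma^2-2\alpha)\|Q^\top x\|^2-2\sigma^2\sum_nv_n^2(Q^\top x)_n^2.$$

The flow $\dot x=Qv$, $\dot v=-Q^\top x$ rotates each pair $(x_i,(O^\top v)_i)$ at frequency $\sqrt{\lambda_i}$. Time averages of the polynomial $\Psi$ therefore converge, uniformly on the sphere, to its average over independent uniform phases. Under these phases,
$$\mathbb E\|Q^\top x\|^2\ge\tfrac14,\qquad \mathbb Ev_n^4\le\tfrac3{4d^2},\qquad \mathbb E(Q^\top x)_n^4\le\tfrac3{d^2}.$$
The phase average is thus at least $(\sigma^2-2\alpha)/4-3\sigma^2/d$. Fix a power of two $d$ that makes this positive. Then fix $t_0$ such that every time average over $[0,t_0]$ is at least some $c>0$.

Over $\lceil t_0/\epsilon\rceil$ rounds, the recursion is an Euler scheme for the flow with martingale noise of total variance $O(\epsilon)$. By Gronwall's inequality, it stays within $O(\sqrt\epsilon)$ of the flow in $L^2$. For large $N$, the increments of $\log W$ over such blocks are therefore bounded and have conditional mean at least $ct_0\epsilon/2$. The martingale strong law gives exponential growth almost surely. Finally, $(z^k,z^{k-1})$ determines $(x^k,v^k)$ linearly. ∎

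The channel model of [1] also allows each coordinate its own gain $a_{n,i}^k$. The gains and $S^k$ in (2) then become diagonal matrices, with $S_i=\sum_na_{n,i}$. In this model, no positive threshold exists.

**Theorem 4.** *Let $N\ge3$ and $d=3$. Let the $a_{n,i}^k>0$ be i.i.d., integrable and nonconstant, with $\mathbb E[1/S_i]<\infty$. Then measured mode is unstable for all $\alpha$ and $\tau$.*

*Proof.* Let $\mathbf e=(1,1,1)/\sqrt3$ and
$$c_1=(1,-1,0),\qquad c_2=(1,0,-1),\qquad c_3=c_1+c_2+\phi\,\mathbf e.$$
Let $f_n$ be the indicator of $c_n^\perp$ for $n\le3$, and zero otherwise. Then
$$\nu_n^+=\nu_n-\omega_nc_nc_n^\top b,\qquad \omega_n=\Big(\sum_ic_{n,i}^2/a_{n,i}\Big)^{-1}.$$
With $Y=\sum_n\nu_n$ and $m_n=\mathbb E\omega_n$, criterion (12) applies with
$$\eta=\tau\mathbb E[1/S_1],\qquad M=\sum_nm_nc_nc_n^\top,\qquad M'=\tau\sum_n\mathbb E[\omega_nS^{-1}]c_nc_n^\top.$$
These are finite and continuous at $\phi=0$, because $\omega_n/S_i\le Ca_{n,j}/S_i$ for some $j\ne i$.

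At $\phi=0$, put $\delta_n=\langle\mathbf e,\mathbb E[\omega_nS^{-1}]c_n\rangle$. Symmetry gives $\delta_1=\delta_2=0$ and $\delta_3=\frac2{\sqrt3}\mathbb E[\omega_3(1/S_1-1/S_2)]$. Given the gains of worker 3, the mean of $1/S_i$ is a strictly decreasing function of $a_{3,i}$. If $a_{3,1}>a_{3,2}$, exchanging these two gains decreases $\omega_3$. Symmetrizing over this exchange shows that $\delta_3<0$.

Set $\lambda=1+\phi s$ and apply the matrix in (12) to $v_0\mathbf e+\phi v$, where $v\perp\mathbf e$. The inner product of this vector with $c_n$ has the form $\phi l_n$, with $l_3=l_1+l_2+v_0$. Divide the $\mathbf e^\perp$ rows by $\phi$ and the $\mathbf e$ row by $\phi^2$. As $\phi\to0$, the system converges, locally uniformly in $s$, to
$$m_1l_1=m_2l_2=-m_3l_3,\qquad s^2v_0+(\tau\delta_3s+\eta m_3)l_3=0.$$
Its determinant is a nonzero multiple of
$$(1+m_3/m_1+m_3/m_2)s^2+\tau\delta_3s+\eta m_3,$$
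whose roots have positive real part. By Hurwitz's theorem, (12) has a root with $|\lambda|>1$ for small $\phi>0$. ∎

## V. Examples

The table applies Theorems 1 and 3(a) to a large network with the parameters $\alpha=\tau=1$ of A-FADMM.

| Flat fading law | $\sigma^2$ | Behavior |
|---|---|---|
| Rayleigh | $1$ | converges |
| Rician with factor $K$ | $(1+2K)/(1+K)^2$ | converges |
| Nakagami-$m$ | $1/m$ | converges for $m>1/2$ |
| Log-normal with spread $s$ dB | $e^{(s\ln10/10)^2}-1$ | threshold at $s\approx4.55$ |
| Double Rayleigh | $3$ | unstable |

In the last case, any $\alpha>3/2$ with $\tau<4/(1+2\alpha)$ restores convergence. For a blind PS under Rayleigh fading with equal path losses, $\alpha=\tau=1$ converges for $N\ge12$ and is unstable for $N\le8$.

## VI. Conclusion

Under flat fast fading, channel gains can serve as ADMM penalties without compensation, and one number decides whether this works in a large network. The following questions remain open.

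- **Temporal Correlation:** The proof uses independence between rounds. It does not cover the block fading simulated in [1].
- **Receiver Noise:** Noise would accumulate in the server's copy of $\sum_n\nu_n$ and needs separate treatment.
- **Boundary Cases:** We do not decide the boundary of (10), or the gap between $N+3$ and $N+4$ in Theorems 2 and 3(b).

## VII. Appendices

### A. Preliminary Estimates

Let $m=1+\sigma^2$. For nondecreasing $\psi\ge0$ and nonincreasing $\varphi\ge0$, Chebyshev's association inequality under the $w$-weighted law gives
$$\mathbb E[w\psi(w)\varphi(w)]\le\mathbb E[w\psi(w)]\,\mathbb E[w\varphi(w)].\tag{13}$$
We claim that
$$\mathbb E_k\|p\|^2\le mU,\quad \mathbb E_k[w\Gamma]\le mD,\quad \mathbb E_k\|p-\mathbb E_kp\|^2\le\sigma^2U,\quad D\le2G(y)+\|b\|^2.\tag{14}$$
The first two bounds follow from (13), since $q(t)$ and $\Gamma(t)/t$ are nonincreasing.

For the third, the identity $y(t)=\mathrm{prox}_{sH}(y+(t-s)u(t))$ gives $\|y(t)-y(s)\|\le|t-s|\,\|u(t)\|$. With an independent copy $w'$ of $w$, the variance of $p$ is thus at most $\mathbb E_k[(w-w')_+^2q(w)]$. Apply (13) with $\psi(t)=\mathbb E(t-w')_+^2/t$.

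For the fourth, $wq(w)\le\Gamma$ gives $\Gamma\le G(y)-\langle p,b\rangle\le G(y)+\frac12\Gamma+\frac w2\|b\|^2$.

**Lemma 4.** *In measured mode, for small $\pi_*$, there is $\varepsilon=\varepsilon(\pi_*)\to0$ such that $|\eta-\tau|\le\varepsilon$ and*
$$\mathbb E_k[|A-1|\Gamma_n]\le\varepsilon D_n,\qquad \mathbb E_k\|e^+\|^2\le\varepsilon^2(\|Y\|^2+\overline U).$$

*Proof.* Let $s=\overline w$ and $s'=s-\pi_nw_n$. Both tend to $1$ in $L^2$ as $\pi_*\to0$. The weighted AM–GM inequality, independence and Jensen's inequality give
$$\mathbb E(s')^{-4}\le(1-\pi_*)^{-4}C_0^{4/c_0}\quad\text{when }4\pi_*/(1-\pi_*)\le c_0.$$
Hence $1/s$ and $1/s'$ also tend to $1$ in $L^2$. So $\eta\to\tau$ and $A\to1$ in $L^2$. Next,
$$|1/s-1|\le|1/s'-1|+\pi_*w_n,\qquad s(1/s-1)^2\le(s'-2+1/s')+\pi_*w_n.$$
On each right side, the first term is independent of $w_n$ and has mean $o(1)$. Also $|A-1|\le|1/s-1|+o(1)$. By (13), for $X=|A-1|$ or $X=s(A-1)^2$ and any nonincreasing $\varphi\ge0$,
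$$\mathbb E[Xw_n\varphi(w_n)]\le o(1)\,\mathbb E[w_n\varphi(w_n)].$$
Take $\varphi(t)=\Gamma(t)/t$ for the first bound. For the second, take $\varphi=q$ and use $e^+=\eta(A-1)(Y+P)$ and $\|P\|^2\le s\,\overline{wq}$. ∎

These estimates and $G(y^+)\le G(y)-\langle p,b\rangle$ give $\mathbb E_k\mathcal E^{k+1}\le C\mathcal E^k$. All finite-horizon expectations below are therefore finite.

### B. Proof of Lemma 1

Let $\Delta=z^k-z^{k-1}$, so that $b=z+\alpha\Delta$. For $w>0$, the inclusion $-y^+\in\partial F(x^+)$ gives $\langle y^+,x^+\rangle=-F(x^+)-G(y^+)$. Hence
$$\begin{aligned}
\|y^+\|^2-\|y\|^2&=-2w\big(F(x^+)+H(y^+)\big)-\|p\|^2,\\
\tfrac1\eta(\|z^+\|^2-\|z\|^2)&=2A\,\overline{H(y^+)-G(y^+)}+\tfrac1\eta\big(\|\Delta^+\|^2-2\alpha\langle\Delta^+,\Delta\rangle\big).
\end{aligned}$$
The increment of $\overline{G(y)}+\langle Y,z\rangle$ is $-\overline\Gamma-\alpha\langle P,\Delta\rangle+\langle Y^+,\Delta^+\rangle$.

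The terms containing $H$ add up to the average of $2(A-w)(H(y)-\Gamma)$. Since $\mathbb EA=\mathbb Ew=1$, the value $H(y)$ cancels in expectation.

In the remaining quadratic terms, substitute $\Delta=\eta Y+e$ and $\Delta^+=\eta(Y+P)+e^+$. The terms containing $e$ or $e^+$ form $r$. The others equal
$$\eta\big[(1+\beta-2\alpha)\|Y\|^2+(2+2\beta-2\alpha-\alpha\beta+2\gamma)\langle P,Y\rangle+(1+\beta+\gamma)\|P\|^2\big].$$
The choice of $\gamma$ removes the cross term and gives (7). ∎

### C. Proof of Lemma 2

By (4), (5) and $\|p\|^2=w^2q(w)$, both sides of (8) are linear in $q$. By the layer-cake formula, it suffices to treat $q\equiv1$ and $q=\mathbf 1_{(0,s]}$. For $q\equiv1$, we have $D=1$ and the left side is $2\alpha+1-\mathbb Ew^2\ge g$.

For $q=\mathbf 1_{(0,s]}$, put $M=\mathbb E\min(w,s)$ and $T=T(s)$. Then $\Gamma(w)=w$ for $w\le s$, and $\Gamma(w)=s/2$ otherwise. Thus $D=M-sT/2$ and $J=TM/2$. By (13), the expectation in (8) satisfies
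$$(2\alpha+1)D-\mathbb E[w\min(w,s)]\ge gM-(\alpha+\tfrac12)sT.$$
Jensen's inequality under the $w$-weighted law gives $M\ge\mathbb E[ws/(w+s)]\ge s/(m+s)$. Markov's inequality gives $sT\le\sqrt{mT}$. Therefore
$$sT\le(s+m)TM\le(\sqrt{mT}+mT)M.$$
Choose $\kappa$ such that $(\alpha+\frac12)(\sqrt{mT}+mT)\le\frac g2+\frac\kappa2T$ for all $T\ge0$. The left side of (8) is then at least $gM/2\ge gD/2$. ∎

### D. Proof of Lemma 3

*Step 1: the coupling.* Fix a worker and condition on the first $k$ rounds. Let $w,w'$ be its next two gains. Primes mark the second of these steps, so $p'=w'u'$. Using independent randomness, define a virtual gain
$$t=\begin{cases}w&\text{with probability }\min(1,w/w'),\\ w'&\text{otherwise,}\end{cases}$$
with $t=w$ if $w'=0$. Since $w$ and $w'$ are exchangeable,
$$\mathbb E_k[w'\varphi(t)]=\mathbb E_k\big[\min(w,w')\varphi(w)+(w'-w)_+\varphi(w')\big]=\mathbb E_k[w\varphi(w)].\tag{15}$$

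*Step 2: one worker.* We have $H'=H+\langle\cdot,b^+-b\rangle$. The subgradient inequality at $y(t)$ gives
$$\Gamma'\le B+w'\langle u(t),u'\rangle-\langle p',b^+-b\rangle,\tag{16}$$
where
$$B=H(y(w))-H(y(t))+\langle u(t),y(w)-y(t)\rangle.$$
If $t=w$, then $B=0$. If $t>w$, identity (4) yields
$$B=\tfrac12\int_w^t\big(q(s)-q(t)\big)ds-\tfrac w2\|u(t)-u(w)\|^2.$$
Consequently,
$$\mathbb E_kB\le\tfrac12\mathbb E_k\int_0^{w'}(1-T(s))\big(q(s)-q(w')\big)ds=D-U-J.$$
Expand the inner product in (16) into squares, and use $\mathbb E_k[w'q(t)]=U$ from (15). With $Z=D-U/2$, we obtain
$$\mathbb E_kZ'\le Z-J-\tfrac12\mathbb E_k\big[w'\|u'-u(t)\|^2\big]-\mathbb E_k\langle p',b^+-b\rangle.\tag{17}$$

*Step 3: averaging over workers.* Write $P^k=\hat P^k+\xi^k$, where $\hat P^k=\mathbb E_kP^k$. By Jensen's inequality, independence and (14),
$$\|\hat P^k\|^2\le\overline U,\qquad \mathbb E_k\|\xi^k\|^2\le\sigma^2\pi_*\overline U.$$
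Given the first $k$ rounds, the vectors $v_n=\mathbb E_{k+1}[w_n'u_n(t_n)]$ are independent. By (15), they have means $\mathbb E_kp_n$ and second moments at most $U_n$. Hence $\overline v=\hat P^k+\zeta^k$ with $\mathbb E_k\|\zeta^k\|^2\le\pi_*\overline U$. Moreover,
$$\mathbb E_{k+1}\overline{w'\|u'-u(t)\|^2}\ge\|\hat P^{k+1}-\hat P^k-\zeta^k\|^2,$$
$$b^{k+1}-b^k=\eta(Y^{k+1}+\alpha P^k)+(1+\alpha)e^{k+1}-\alpha e^k.$$
We average (17) over workers and sum over $0\le k\le K-2$. By Cauchy–Schwarz, deleting $\zeta$ and $e$ costs at most $2\sqrt{\pi_*}\,\Sigma(\overline U)+C\sqrt{\mathsf e\,\Sigma(\overline U)}$.

*Step 4: summation.* Let $\mathsf a_k=\mathbb E\|\hat P^k\|^2$ and $\mathsf x_k=\mathbb E\|\xi^k\|^2$. We have
$$2\langle P^{k+1},Y^{k+1}\rangle=\|Y^{k+2}\|^2-\|Y^{k+1}\|^2-\|P^{k+1}\|^2.$$
Apart from the deleted terms, the increment of $\mathbb E[\overline{Z^k}+\frac\eta2\|Y^{k+1}\|^2]$ is therefore at most $-\mathbb E\overline{J^k}$ plus
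$$-\tfrac12(\mathsf a_{k+1}+\mathsf a_k)+\tfrac\eta2(\mathsf a_{k+1}+\mathsf x_{k+1})+\mathbb E\langle\hat P^{k+1},(1-\alpha\eta)\hat P^k-\alpha\eta\xi^k\rangle.$$
The vectors $\hat P^k$ and $\xi^k$ are orthogonal in $L^2$. Young's inequality with weight $1-\eta/2$ bounds the display by
$$\tfrac\eta4\mathsf a_{k+1}-(c_1+\tfrac\eta4)\mathsf a_k+\tfrac\eta2\mathsf x_{k+1}+\frac{\alpha^2\eta^2}{2-\eta}\mathsf x_k,\qquad\text{where }c_1+\tfrac\eta4=\tfrac12-\frac{(1-\alpha\eta)^2}{2-\eta}\le\tfrac12.$$
The sum of these bounds is at most
$$-c_1\sum_{k<K}\mathsf a_k+c_2\sum_{k<K}\mathsf x_k+\tfrac12\mathsf a_{K-1}.$$
At the last index, $\mathbb E\overline{Z^{K-1}}\ge\frac12\mathsf a_{K-1}+\mathbb E\overline{J^{K-1}}$. At the first, $\overline{Z^0}+\frac\eta2\mathbb E\|Y^1\|^2\le C\mathcal E^0$ by (14). Adding $c_1\sum_{k<K}\mathsf x_k$ to both sides gives (9). ∎

### E. Proof of Theorem 1

*The bound.* Completing the square in (6),
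$$W=\overline{\|y\|^2}-\eta\big(\tfrac{\beta^2}4-\gamma\big)\|Y\|^2+\tfrac1\eta\big\|z+\tfrac{\beta\eta}2Y\big\|^2+\beta\,\overline{G(y)}.$$
At $\beta=2\alpha-1$, we have $\beta^2/4-\gamma=(1+2\alpha)/4<1/\tau$. Also $\|Y\|^2\le\overline{\|y\|^2}$. We can therefore fix $\beta=2\alpha-1-\delta>0$, with $0<\delta\le g/4$, such that $W$ is comparable to $\overline{\|y\|^2}+\|z\|^2+\overline{G(y)}$ for all $\eta$ near $\tau$.

Let $\mathsf T=\Sigma(\overline D+\|Y\|^2)$ and $\mathsf F=\Sigma\big(\overline{wF(x^+)+AG(y^+)}\big)$. By Lemma 4 and (14), $\mathsf e\le C\mathcal E^0+\varepsilon^2\mathsf T$ and $\Sigma(\|P\|^2)\le m\mathsf T$. Sum (7), apply Lemmas 2 and 4, and then apply Lemma 3:
$$\begin{aligned}
\mathbb EW^K+2\mathsf F+(\tfrac g4-2\varepsilon)\Sigma(\overline D)+\eta\delta\,\Sigma(\|Y\|^2)
&\le W^0+\kappa\Sigma(\overline J)+C\Sigma(\|P\|^2)+\Sigma(|r|)\\
&\le C\big(\mathcal E^0+\sqrt{\mathcal E^0\mathsf T}\big)+C(\sqrt{\pi_*}+\varepsilon)\mathsf T.
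\end{aligned}$$
For small $\pi_*$, the last term is absorbed on the left. Thus, uniformly in $K$,
$$\mathbb EW^K+\mathsf F+\mathsf T+\mathsf e\le C\mathcal E^0.\tag{18}$$
Since $U\le D$, this implies (11).

*Almost sure convergence.* By (7), (14) and (18), the positive part of the conditional drift of $W^k\ge0$ has summable expectation. The Robbins–Siegmund theorem [17] states that such a process converges almost surely. In particular, the iterates are almost surely bounded.

The quantity
$$\overline{G(y)}+\langle Y,z\rangle=\frac1R\sum_n\big(f_n^*(-\nu_n)+f_n(\Theta^\star)+\langle\nu_n,\Theta\rangle\big)$$
does not depend on the chosen saddle point. Up to a term constant in $k$, $W^k$ is therefore affine in the saddle point. Taking finitely many saddle points that affinely span all of them shows that, almost surely, $W^k$ converges for every saddle point at once.

By (18), the quantities $Y^k$, $z^k-z^{k-1}$, $w_nq_n(w_n)$ and $A\overline{G(y^+)}$ tend to zero almost surely. For some $c>0$, infinitely many rounds have all $w_n\in[c,1/c]$. Along those rounds, $\theta_n^k-\Theta^k\to0$ and $\overline{G(y^k)}\to0$.

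Since $-\nu_n^k\in\partial f_n(\theta_n^k)$ and subdifferentials have closed graphs, any cluster point of this subsequence satisfies (1). For that saddle point, $W^k$ tends to zero along a subsequence, and hence along the whole sequence. ∎

### F. Proof of Theorem 2

Here $w$ is exponential. Identity (4) gives
$$D=\tfrac12\mathbb E_kq(w)+\tfrac12U,\qquad \mathbb E_k[w\Gamma]=D+\tfrac12\mathbb E_k\|p\|^2.$$
The second term of (7) therefore equals $-\beta\overline D$, and Lemma 2 is not needed.

In Appendix D, use the virtual gain $t=w'$. Then (15) still holds, $\zeta=0$, and
$$\mathbb E_kB=\langle\mathbb E_ku(w),\mathbb E_kp\rangle-U\le\tfrac12\mathbb E_kq(w)-\tfrac12U=D-U.$$
Thus (9) holds without the terms $\Sigma(\overline J)$ and $2\sqrt{\pi_*}$. For $\alpha=1$, it reads
$$\Sigma(\|P\|^2)\le\frac{8-\tau}{4-3\tau}\,\pi_*\Sigma(\overline D)+C\big(\mathcal E^0+\sqrt{\mathcal E^0\mathsf T}\big).$$
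The hypothesis says that $4-3\tau\ge12\tau\pi_*$. Hence
$$\tfrac32\tau\cdot\frac{8-\tau}{4-3\tau}\,\pi_*\le1-\frac\tau8.$$
Summing (7) with $\beta$ slightly below $1$ now gives (18). The rest of Appendix E applies unchanged. ∎

### G. Proof of Corollary 1

Strong convexity and smoothness give $\|x^+\|^2+\|y^+\|^2\le4\chi F(x^+)$ when $w>0$. Using $\mathbb E\min(w,1)\ge1/(1+m)$ and (14),
$$\|b\|^2\le2\mathbb E_k[w\|x^+\|^2]+2U,\qquad \frac{\|y\|^2}{1+m}\le2\mathbb E_k[w\|y^+\|^2]+2mU.$$
Also $wH(y^+)\le-\langle y^+,p\rangle\le\|y\|^2/4$, so
$$G(y)\le\tfrac14\|y\|^2+mD+\|y\|\|b\|.$$
Finally, $z^k$ and $z^{k-1}$ are linear combinations of $b^k$, $Y^k$ and $e^k$. Hence (18) gives $\sum_k\mathbb E\mathcal E^k\le C\chi\mathcal E^0$.

Restarting (11) at round $k\le K$ gives $\mathbb E\mathcal E^K\le C\,\mathbb E\mathcal E^k$. It follows that $\mathbb E\mathcal E^K\le C\chi\mathcal E^0/K$ from every initial state. By the Markov property, the expected error halves every $O(\chi)$ rounds. ∎
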